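\documentclass[onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title{The Minimal Rate for Stable Blind Sampling of Time-Frequency Sparse Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to an absolute constant, the lowest rate at which signals that are sparse in both time and frequency can be sampled blindly with a prescribed noise gain. The signals occupy a fraction $p$ of the time axis and a fraction $q$ of the band, on supports that are unknown and arbitrary. For long observation intervals, the minimal fraction of the Nyquist rate for noise gain $\kappa$ is of order $pq\,(1+\log(1/pq)/\log\kappa)$. The leading term is exact. At any rate above $pq$, which is the rate needed when both supports are known, a random sampler recovers each signal with a gain polynomial in $1/(pq)$, and polynomial growth is unavoidable. The upper bounds hold for every pair of mutually unbiased bases and for analog signals. The matching lower bounds hold for the discrete Fourier transform whose length is a power of two. The proof rests on a sharp estimate, at all scales, of the covering numbers of the set of time-frequency sparse vectors.
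\end{abstract}

\section{Introduction}

A signal confined to a set $T$ in time and to a set $F$ in frequency has at most about $\abs T\abs F$ degrees of freedom \cite{DS89}. Suppose that $T$ fills a fraction $p$ of the observation interval and $F$ a fraction $q$ of the band. A receiver that knows both sets can then operate at a fraction $pq$ of the Nyquist rate. In radar and spectrum monitoring, neither set is known in advance. When only one domain is sparse, the cost of this ignorance is well understood \cite{La67}, \cite{ME09}, \cite{DIPW10}. Here we consider the case in which both are.

Matusiak and Eldar \cite{ME12} studied this problem for $N$ pulses of width $W$ whose spectrum essentially lies in $S$ bands of width $\Omega_W$. They asked for a blind and stable system of minimal rate. Their Gabor scheme takes about $8\mu^{-1}NSW(\Omega_W+B)$ samples, apart from logarithmic factors, where $\mu<1$ is a frame parameter and $B\gtrsim1/W$ is the bandwidth of the window. This count is proportional to the area $NSW\Omega_W$ if $W\Omega_W\gtrsim1$. For short pulses and narrow bands, however, every pulse-band pair costs at least one sample, and $NS$ may exceed even the Nyquist count.

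Standard compressed sensing (CS) does not remove this difficulty. With $n$ Nyquist samples, the logarithm of the number of pairs $(T,F)$ is at least of order $(p+q)n$, far above the dimension $pqn$. Minimizing a combination of the two $\ell_1$ norms gains little over using one of them \cite{OH12}, \cite{OJFEH15}. The published guarantees that we know of, for arbitrary supports and bounded noise gain, all require a rate of order $\min(p,q)$ or more.

In this paper we find the trade-off between the sampling rate and the noise gain $\kappa$. For fixed $p,q$ and large $n$, the minimal rate is of order
\begin{equation}\label{eq:law}
pq\left(1+\frac{\log(1/pq)}{\log\kappa}\right).
\end{equation}
Thus two unknown supports together cost a single logarithm, which can be paid either in samples or in noise gain. At one end of the trade-off, bounded gain requires a rate of order exactly $pq\log(e/pq)$. At the other end, the rate can be brought arbitrarily close to the area $pq$, with a gain polynomial in $1/(pq)$. Both statements depend on having the exact power of the logarithm in a covering estimate, and most of the paper is devoted to that estimate.

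Section~\ref{sec:problem} states the problem and the results. Section~\ref{sec:supports} shows how to describe the unknown parts of the two supports at one scale of accuracy, and Section~\ref{sec:cover} combines the scales. Section~\ref{sec:sampling} treats sampling, the lower bounds and analog signals. Earlier work is discussed in Section~\ref{sec:related}. The probabilistic lemma behind the covering estimate is proved in the Appendix.

\section{Problem Formulation and Main Results}\label{sec:problem}

\subsection{Notation}

We write $\norm\cdot$ for the Euclidean norm and the operator norm, and $\norm\cdot_{\rm F}$ for the Frobenius norm. For an index set $T$, the vector $x_T=D_Tx$ agrees with $x$ on $T$ and vanishes elsewhere. The distance from $x$ to the vectors with at most $t$ nonzero entries is $\sigma_t(x)$. A unitary $n\times n$ matrix $U$ is \emph{flat} if all its entries have modulus $n^{-1/2}$. The main example is the discrete Fourier transform (DFT).

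The occupancies $p,q\in(0,1]$ are fixed, and
\[
t=pn,\qquad s=qn,\qquad A=pqn,\qquad \Lambda=\log\frac{e}{pq}.
\]
The letters $C,c$ denote positive absolute constants, and $C_\eta$ depends only on $\eta$. In particular, these constants do not depend on $p$ or $q$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$. They may depend on $p$, $q$ and other fixed parameters, but not on $U$ or on the signal.

\subsection{Problem Formulation}

We begin with signals $x\in\C^n$ and a flat matrix $U$. The model error of $x$ is
\[
\err(x)=\sigma_t(x)+\sigma_s(Ux).
\]
A sampling scheme consists of a matrix $\Phi\in\C^{m\times n}$ and a decoder $\mathcal D$. We require $\norm\Phi_{\rm F}^2\le n$, so that the samples of a random unit vector have mean energy at most one. The decoder knows $\Phi$ and an error level $\rho>0$, but neither support.

The pair $(x,\rho)$ is \emph{admissible} if $\err(x)\le pq\rho$. The scheme \emph{succeeds at $(x,\rho)$ with gain $\kappa$} if
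\[
\norm{x-\mathcal D(\Phi x+w,\rho)}\le\kappa\rho\qquad\text{for all }\norm w\le\rho .
\]
Let $m_{\rm all}(\kappa)$ be the least $m$ for which one scheme succeeds at all admissible pairs. Let $m_{\rm each}(\kappa)$ be the least $m$ for which a random scheme succeeds at each admissible pair with probability at least $1/2$. Our goal is to determine these two numbers.

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Let $\eta\in(0,1)$, $n\ge n_0(p,q,\eta)$ and $\kappa\ge20$. For every flat $U$,
\begin{align}
m_{\rm each}(\kappa)&\le(1+\eta)A+C_\eta\frac{A\Lambda}{\log\kappa},\label{eq:each}\\
m_{\rm all}(\kappa)&\le(4+\eta)A+C_\eta\frac{A\Lambda}{\log\kappa}.\label{eq:all}
\end{align}
A random projection attains these bounds with failure probability at most $e^{-A}$. Conversely, if $U$ is the DFT and $n$ is a power of two, then
\begin{equation}\label{eq:lower}
m_{\rm all}(\kappa)\ge m_{\rm each}(\kappa)\ge\max\Big\{(1-\eta)A,\ c\,\frac{A\Lambda}{\log\kappa}\Big\}.
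\end{equation}
\end{theorem}

Taking $\eta=1/2$ gives the law \eqref{eq:law} for both kinds of guarantee. Table~\ref{tab} compares it with other approaches. The upper bounds follow from the next theorem, which says that the signal class has covering numbers like those of the $A$-sparse vectors in $\C^n$.

\begin{theorem}\label{thm:cover}
Let $\eta\in(0,1)$, $n\ge n_0(p,q,\eta)$ and $0<\delta\le r$, and let $U$ be flat. Let $\mathcal X\subset\C^n$ have diameter at most $r$, with $\err(x)\le\delta\sqrt{pq}$ for all $x\in\mathcal X$. Then $\mathcal X$ can be partitioned into at most
\[
\exp\Big(2(1+\eta)A\log\frac r\delta+C_\eta A\Lambda\Big)
\]
sets of diameter at most $\delta$.
\end{theorem}

The first term is the cost of $A$ complex coefficients. The second is the cost of the two supports, and it is paid only once, however small $\delta$ is.

\begin{table}[hbt]\centering
\begin{tabular}{l||l}
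\textbf{Approach} & \textbf{Order of the rate $m/n$}\\ \hline\hline
both supports known & $pq$\\ \hline
union bound over the supports \cite{BD09} & $p\log(e/p)+q\log(e/q)$\\ \hline
CS in the sparser domain & $\min(p,q)\,\Lambda$\\ \hline
two $\ell_1$ norms, Gaussian samples \cite{OJFEH15} & at least $\min(p,q)$\\ \hline
Theorem~\ref{thm:main} & $pq\,\Lambda$, and no less
\end{tabular}
\caption{Sampling rates for arbitrary supports and bounded noise gain.}\label{tab}
\end{table}

These results concern the number of samples. Our decoder is an exhaustive search, and we do not estimate $n_0$.

\section{Describing the Unknown Supports}\label{sec:supports}

Differences of signals from our class lie in multiples of the convex set
\[
K=\{h:\ \norm h\le1,\ \norm h_1\le\sqrt t,\ \norm{Uh}_1\le\sqrt s\}.
\]
Suppose that we have tentative supports $T$ and $F$. The following proposition bounds the cost of describing the parts of a signal that lie outside them. The parameter $\zeta$ measures the size of those parts.

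\begin{proposition}\label{prop:one}
Let $\zeta>0$, $\theta\in(0,1)$ and $n\ge n_0(p,q,\zeta,\theta)$. Let $\abs T\le t$ and $\abs F\le s$, and let $Q\subset\C^n$ satisfy $Q-Q\subset4K$ and
\[
\norm{x_{T^c}}_1\le\sqrt{\zeta t},\qquad\norm{(Ux)_{F^c}}_1\le\sqrt{\zeta s}\qquad(x\in Q).
\]
Then $Q$ can be partitioned into at most $\exp(A+C_\theta\zeta A\Lambda)$ classes, such that the difference $h$ of any two members of a class satisfies
\begin{equation}\label{eq:leak}
\norm{h_{T^c}}^2+\norm{(Uh)_{F^c}}^2\le\theta^4 .
\end{equation}
\end{proposition}

The description will be a random rounding with about $\zeta A$ nonzero entries. In the frequency domain, the rounding error is typically smaller than the signal. Since the support is unknown, however, the peaks of the error matter, and they cost a second logarithm in a direct argument. We avoid this loss by moving the peaks to the other domain, where they spread out, and repeating. Whether they do spread out depends on how the two supports are clustered. We therefore decide, for each pair of a time and a frequency, in which domain the rounding is to be used.

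In the rest of this section and in the Appendix we identify $\C^n$ with $\R^{2n}$ and rename $2n$ as $n$. This doubles $t,s,A,\abs T$ and $\abs F$, and increases $\ell_1$ norms by at most $\sqrt2$, so the hypotheses are preserved. Now $U$ is real orthogonal with $U_{ji}^2\le2/n$, and it suffices to produce $\exp(A/2+C_\theta\zeta A\Lambda)$ classes.

\subsection{Nearly Gaussian Vectors}

For a vector $y$ in the time domain put $\norm y_*=n^{-1/2}\max_{h\in K}\inner yh$. For a vector in the frequency domain put $\norm y_*=n^{-1/2}\max_{h\in K}\inner y{Uh}$. This norm is unchanged when $y$ is moved to the other domain by $U$ or $U^T$. If $a\in\{p,q\}$ is the occupancy of the domain of $y$, then
\begin{equation}\label{eq:star}
\norm y_*\le\sqrt a\,\norm y_\infty,\qquad\norm y_*\le n^{-1/2}\norm y .
\end{equation}

A sequence of centered random vectors $X\in\R^n$ is \emph{nearly Gaussian with exponent $\gamma\in(0,1/12]$} if $\norm{\Cov X}=O(1)$ and, for every fixed $r\ge3$, the joint cumulants of order $r$ of its coordinates are uniformly $O(n^{-\gamma r})$. Repeated coordinates are allowed.

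\begin{lemma}\label{lem:kashin}
Let $X$ be nearly Gaussian with exponent $1/12$ and covariance $R$. Let $a$ be the occupancy of its domain and $a'$ that of the other domain. Suppose that for a fixed $\lambda>0$ and $\tau=\lambda/\sqrt a$,
\begin{equation}\label{eq:state}
\max_jR_{jj}\le\tau^2,\qquad\sum_{j,l}\Big(\frac{R_{jl}}{\tau^2}\Big)^4\le\frac a{a'}\,n+o(n).
\end{equation}
Then $\limsup_{n\to\infty}\E\norm X_*\le C\lambda$.
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\subsection{Occupancy Profiles}

To verify \eqref{eq:state} we replace the variances of the rounding errors by a profile that can be specified with $o(n)$ bits. Call $g\in[-1,1]^n$ a \emph{test vector} if $g_i\equiv1$, or if $g_i=\frac n2U_{ji}U_{li}$ for some $j,l$.

\begin{lemma}\label{lem:profile}
Fix $B_0>0$. There is a family of $e^{o(n)}$ vectors in $[0,B_0]^n$ with the following property. For every $\nu\in[0,B_0]^n$, some member $\bar\nu$ of the family, with levels $\alpha_i=p\lceil\bar\nu_i/p\rceil$, satisfies
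\begin{equation}\label{eq:calib}
\Big|\sum_{i:\,\alpha_i=v}(\nu_i-\bar\nu_i)g_i\Big|\le n^{3/4}
\end{equation}
for every level $v$ and every test vector $g$. If $\sum\nu_i\le t$, then for large $n$ we have $\sum\bar\nu_i\le2t$ and $\sum\alpha_i\le3t$.
\end{lemma}

\begin{proof}
Start with $\bar\nu=0$. If \eqref{eq:calib} fails for $(v,g)$, add $\pm n^{-1/4}g_i$ to $\bar\nu_i$ on the set $\{\alpha_i=v\}$, using the sign of the offending sum. Then clip the entries to $[0,B_0]$ and recompute the levels. This decreases $\norm{\nu-\bar\nu}^2$ by at least $2\sqrt n-\sqrt n$, so the process stops after at most $B_0^2\sqrt n$ steps. There are $O(1)$ levels, and hence $O(n^2)$ choices at each step. The number of possible outcomes is therefore $\exp(O(\sqrt n\log n))$. The last claim follows from \eqref{eq:calib} with $g\equiv1$ and from $\alpha_i\le\bar\nu_i+p$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:one}}

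Let $\Gamma\ge1$ be a constant, to be chosen in terms of $\theta$, and put $k=\Gamma\zeta A$.

\emph{Step 1: Rounding.} Fix $x\in Q$ and let $\Delta=\sqrt{\zeta t}/k$. Round each entry of $x_{T^c}$, independently and without bias, to one of the two neighboring multiples of $\Delta$. Call the result $z$, and put $Z=x_{T^c}-z$. Then $\E\norm z_1\le k\Delta$, $\abs{Z_i}\le\Delta$ and $\Var Z_i\le\Delta\abs{(x_{T^c})_i}$. The numbers $\nu_i=\Gamma A\Var Z_i$ therefore satisfy
\[
\sum_i\nu_i\le t,\qquad\nu_i\le\frac1{\Gamma\zeta q}.
\]
Let $\bar\nu$ and $\alpha$ be given by Lemma~\ref{lem:profile}. Treat $(Ux)_{F^c}$ in the same way, with the two domains interchanged, to obtain $z',Z',\bar\nu'$ and $\alpha'$. Define the matrices
\[
M_{ji}=U_{ji}\,\mathbf 1[j\notin F,\ \alpha_i\le\alpha'_j],\qquad
M'_{ij}=U_{ji}\,\mathbf 1[i\notin T,\ \alpha'_j<\alpha_i].
\]

\emph{Step 2: The error is nearly Gaussian.} We apply Lemma~\ref{lem:kashin} to the frequency vector $X=\sqrt n\,MZ$. Its covariance is
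\[
R=(\Gamma pq)^{-1}M\diag(\nu)M^T .
\]
Let $\bar R$ be the same matrix with $\bar\nu$ in place of $\nu$. There are $O(1)$ levels, so $M$ is a sum of $O(1)$ submatrices of $U$. Hence $R$ and $\bar R$ have operator norm $O(1)$. By independence, a cumulant of $X$ of order $r\ge3$ is $O(n\Delta^r)=O(n^{1-r/2})$. Thus $X$ is nearly Gaussian with exponent $1/12$.

\emph{Step 3: The covariance conditions.} Put $\lambda^2=5/\Gamma$ and $\tau^2=\lambda^2/q$. The diagonal entries of $R$ and $\bar R$ are at most $(\Gamma pq)^{-1}(2/n)(2t)\le\tau^2$.

Fix $l\notin F$ and let $y_i=U_{li}\bar\nu_i\mathbf 1[\alpha_i\le\alpha'_l]$. If $j\notin F$ and $\alpha'_j\ge\alpha'_l$, then $\bar R_{jl}=(\Gamma pq)^{-1}(Uy)_j$. Since $\bar\nu_i\le\alpha_i$,
\[
\norm{Uy}^2=\norm y^2\le\frac2n\,\alpha'_l\sum_i\bar\nu_i .
\]
The rows and columns of $\bar R$ indexed by $F$ vanish. Summing over $l$ and using the symmetry of $\bar R$ gives
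\[
\norm{\bar R}_{\rm F}^2\le\frac{2}{(\Gamma pq)^2}\cdot\frac2n\cdot3s\cdot2t=\frac{24\,n}{\Gamma^2pq}\le\tau^4\,\frac qp\,n .
\]
As $\abs{\bar R_{jl}}\le\tau^2$, it follows that $\sum(\bar R_{jl}/\tau^2)^4\le(q/p)n$.

By \eqref{eq:calib}, every entry of $R-\bar R$ is $O(n^{-1/4})$. Therefore
\[
\sum_{j,l}\abs{R_{jl}^4-\bar R_{jl}^4}=O(n^{-1/4})\big(\norm R_{\rm F}^2+\norm{\bar R}_{\rm F}^2\big)=o(n),
\]
which proves \eqref{eq:state}. Lemma~\ref{lem:kashin} gives $\E\norm{\sqrt nMZ}_*\le C\Gamma^{-1/2}$ for large $n$. The threshold on $n$ is uniform in $(U,T,F,x)$, because the lemma applies along every sequence of such data. The same argument, with the domains interchanged, applies to $\sqrt nM'Z'$.

\emph{Step 4: The classes.} We also have $\E\norm{(UZ)_F}^2\le s(2/n)t/(\Gamma A)=2/\Gamma$, and likewise for $(U^TZ')_T$. By Markov's inequality applied to six random variables, we can fix for each $x$ a rounding for which the integer vectors $z/\Delta$ and $z'/\Delta'$ have $\ell_1$ norm at most $7k$, where $\Delta'=\sqrt{\zeta s}/k$, and
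\begin{equation}\label{eq:four}
\norm{\sqrt nMZ}_*,\quad\norm{\sqrt nM'Z'}_*,\quad\norm{(UZ)_F},\quad\norm{(U^TZ')_T}\ \le\ C\Gamma^{-1/2}.
\end{equation}
Classify $x$ by the label $(z,z',\bar\nu,\bar\nu')$. At most $\binom{2n+L}{L}$ integer vectors have $\ell_1$ norm at most $L$, so the logarithm of the number of labels is at most
\[
o(n)+Ck\log(e+n/k)\le o(n)+C\Gamma\zeta A\big(\Lambda+\log_+(1/\zeta)\big)\le\frac A2+C_\Gamma\zeta A\Lambda .
\]
The last step uses $C\Gamma\zeta\log_+(1/\zeta)\le1/4+C_\Gamma\zeta$.

Let $h$ be the difference of two signals with the same label, and put $u=h_{T^c}$ and $v=(Uh)_{F^c}$. The two signals share $M$ and $M'$. Moreover, $u$ is the difference of their errors $Z$, and $v$ is the difference of their errors $Z'$. We have the identities
\begin{gather*}
\norm u^2=\inner{(Uu)_F}{Uh}+\inner{Uu}v,\qquad
\norm v^2=\inner{(U^Tv)_T}{h}+\inner{Uu}v,\\
\inner{Uu}v=\inner{Mu}{Uh}+\inner{M'v}{h}.
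\end{gather*}
Since $h\in4K$, the bounds \eqref{eq:four} give $\norm u^2+\norm v^2\le C\Gamma^{-1/2}$. Taking $\Gamma$ to be a large multiple of $\theta^{-8}$ proves \eqref{eq:leak}.\hfill$\square$

\section{Covering at All Scales}\label{sec:cover}

We return to $\C^n$. As the accuracy improves, smaller entries of the signal become visible, and the supports have to be updated. The next lemma shows that the sizes of these updates are summable.

\begin{lemma}\label{lem:budget}
Let $v$ have at most $t$ nonzero entries, and let $r_j=\theta^jr$ for $j\in\Z$, where $\theta\le1/2$. There are numbers $b_j\ge0$ with $\sum_jb_j\le2t$ such that
\[
\norm{v_E}_1^2\le Cr_j^2(1+b_j)\qquad\text{whenever }\norm{v_E}\le2r_j .
\]
\end{lemma}

\begin{proof}
List the nonzero entries in order of increasing modulus, and let $S_i$ be the norm of the first $i$ of them. Let $g_l$ be the number of $i$ with $r_{l+1}<S_i\le r_l$, and put $b_j=\sum_{l\ge j}\theta^{l-j}g_l$. Then $\sum b_j\le2t$.

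The entries with $S_i\le r_j$ have total modulus at most $\sum_{l\ge j}r_l\sqrt{g_l}\le r_j\sqrt{2b_j}$, by the Cauchy--Schwarz inequality. The first entry with $S_i>r_j$ satisfies $r_j^2<r_{j+1}^2+(g_j+1)\abs{v_i}^2$. So this entry and all later ones have modulus at least $r_j/(2\sqrt{g_j+1})$. Those among them that lie in $E$ have energy at most $4r_j^2$, and hence total modulus at most $8r_j\sqrt{g_j+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Let $\theta\le1/16$ be a constant to be chosen in terms of $\eta$. Put $r_j=\theta^jr$ and $J=\lceil\log(r/\delta)/\log(1/\theta)\rceil$, so that $r_J\le\delta<r_j$ for $j<J$. Let $\zeta_*=1/(C_\theta\Lambda)$, with $C_\theta$ as in Proposition~\ref{prop:one}.

Let $x\in\mathcal X$. Outside its $\lfloor t\rfloor$ largest entries, $x$ has $\ell_1$ norm at most $\sqrt n\,\delta\sqrt{pq}\le\delta\sqrt t$. The same holds for $Ux$, with $s$ in place of $t$. Apply Lemma~\ref{lem:budget} to the largest entries of $x$ and of $Ux$, and note that $\sum_{j<J}\delta^2/r_j^2\le2$. For large $n$, after rounding up, we obtain positive multiples $\zeta_0,\dots,\zeta_{J-1}$ of $\zeta_*$ with
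\begin{equation}\label{eq:zeta}
\zeta_j\le C+2\zeta_*,\qquad\sum_{j<J}\zeta_j\le C+2\zeta_*J,
\end{equation}
such that for every index set $E$,
\begin{equation}\label{eq:sub}
\begin{aligned}
\norm{x_E}\le2r_j\ &\Longrightarrow\ \norm{x_E}_1\le r_j\sqrt{\zeta_jt},\\
\norm{(Ux)_E}\le2r_j\ &\Longrightarrow\ \norm{(Ux)_E}_1\le r_j\sqrt{\zeta_js}.
\end{aligned}
\end{equation}
The $\zeta_j$ take $O(1)$ values. One threshold $n_0$ in Proposition~\ref{prop:one} therefore serves for all of them, and there are at most $e^{AJ}$ sequences $(\zeta_j)$. We first partition $\mathcal X$ according to this sequence.

Suppose that a piece $Q$ has diameter at most $r_j$, where $j<J$. We refine it into pieces of diameter at most $r_{j+1}$. Choose any member of $Q$, and let $T$ and $F$ index its $\lfloor t\rfloor$ largest entries in time and its $\lfloor s\rfloor$ largest entries in frequency. Every $x\in Q$ has $\norm{x_{T^c}}\le2r_j$ and $\norm{(Ux)_{F^c}}\le2r_j$, so \eqref{eq:sub} applies. Every $h\in Q-Q$ has
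\[
\norm h_1\le\sqrt{2t}\,r_j+2\delta\sqrt t\le4r_j\sqrt t,
\]
and similarly in frequency. Proposition~\ref{prop:one}, applied to $Q/r_j$, now splits $Q$ into at most $\exp(A+C_\theta\zeta_jA\Lambda)$ classes.

Let $V$ be spanned by the eigenvectors of $D_{T^c}+U^*D_{F^c}U$ with eigenvalue at most $16\theta^2$. A unit vector $v\in V$ has $\norm{D_FUD_Tv}\ge1-8\theta$. Hence
\[
\dim_\C V\le\frac{\norm{D_FUD_T}_{\rm F}^2}{(1-8\theta)^2}\le\frac A{(1-8\theta)^2}.
\]
By \eqref{eq:leak}, differences within a class lie at distance at most $\theta r_j/4$ from $V$. The projection of a class onto $V$ can be covered by $(9/\theta)^{2\dim V}$ balls of radius $\theta r_j/4$. This splits the class into pieces of diameter at most $r_{j+1}$.

By \eqref{eq:zeta}, the logarithm of the number of pieces after $J$ steps is at most
\[
JA\Big(\frac{2\log(9/\theta)}{(1-8\theta)^2}+4\Big)+C\,C_\theta A\Lambda .
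\]
Choose $\theta$ so small that the bracket is at most $2(1+\eta)\log(1/\theta)$. Since $J\log(1/\theta)\le\log(r/\delta)+\log(1/\theta)$, the theorem follows.
\end{proof}

\section{Sampling of Time-Frequency Sparse Signals}\label{sec:sampling}

We now prove Theorem~\ref{thm:main} and transfer its upper bounds to analog signals.

\subsection{Sampling System}

We may assume $m<n$, since otherwise $\Phi=I$ will do. Let $\Phi$ consist of $m$ rows of a Haar distributed unitary matrix, multiplied by $\sqrt{n/m}$. Then $\norm\Phi_{\rm F}^2=n$ and $\norm\Phi=\sqrt{n/m}$. By \cite[Lemma~2.2]{DG03}, applied in real dimensions $2m$ and $2n$, every fixed $h\ne0$ satisfies
\begin{equation}\label{eq:ball}
\Pr\{\norm{\Phi h}\le u\norm h\}\le(\sqrt e\,u)^{2m},\qquad u>0 .
\end{equation}

\begin{lemma}\label{lem:sep}
Let $n\ge n_0(p,q,\eta)$, $\kappa\ge20$ and $m\ge(1+\eta)A+C_\eta A\Lambda/\log\kappa+1$. Fix $x\in\C^n$ and $\rho>0$. With probability at least $1-e^{-A}$, every $x'$ with $\err(x')\le2pq\rho$ and $\norm{\Phi(x'-x)}\le2\rho$ satisfies $\norm{x'-x}\le\kappa\rho$.
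\end{lemma}

\begin{proof}
For $i\ge1$ let $r=2^i\kappa\rho$, and consider the shell
\[
\{x':\ \err(x')\le2pq\rho,\ r/2<\norm{x'-x}\le r\}.
\]
Apply Theorem~\ref{thm:cover} with $\delta=2\rho\sqrt{pq}$, and pick one point from each piece. The number of points is at most $e^{C'_\eta A\Lambda}(r/14\rho)^{2(1+\eta)A}$.

Since $m\ge A$, we have $\norm\Phi\delta\le2\rho$. So if the shell contains a counterexample, then one of the chosen points $x''$ has $\norm{\Phi(x''-x)}\le4\rho$. By \eqref{eq:ball}, this has probability at most $(14\rho/r)^{2m}$ for each point. With $m'=m-(1+\eta)A\ge1$, the total failure probability is at most
\[
e^{C'_\eta A\Lambda}\sum_{i\ge1}\Big(\frac{14}{2^i\kappa}\Big)^{2m'}\le e^{C'_\eta A\Lambda}\Big(\frac{14}\kappa\Big)^{2m'}.
\]
As $\log(\kappa/14)\ge\frac1{10}\log\kappa$, this is at most $e^{-A}$ when $C_\eta$ is large enough.
\end{proof}

\subsection{Signal Recovery}

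Given $y=\Phi x+w$, the decoder returns any $\tilde x$ with
\[
\err(\tilde x)\le pq\rho,\qquad\norm{\Phi\tilde x-y}\le\rho .
\]
For an admissible pair, $x$ itself is a candidate, and every candidate has $\norm{\Phi(\tilde x-x)}\le2\rho$. Lemma~\ref{lem:sep} therefore gives \eqref{eq:each}.

For \eqref{eq:all}, apply the lemma at $x=0$ and $\rho=1$, with the occupancies $p'=\min(2p,1)$ and $q'=\min(2q,1)$. By homogeneity, its conclusion then holds for all $\rho$ at once. For these occupancies, the difference $\tilde x-x$ has model error at most $2pq\rho\le2p'q'\rho$. Hence $\norm{\tilde x-x}\le\kappa\rho$ for every admissible pair. Finally, $p'q'\le4pq$. In both bounds, rounding $m$ to an integer is absorbed by adjusting $\eta$.

\subsection{Lower Bounds}

Let $U$ be the DFT, let $n$ be a power of two, and let $L$ divide $n$. For $0\le r<L$ and $0\le j<n/L$, let $b_{r,j}$ take the value $L^{-1/2}e^{2\pi ira/L}$ at the points $j+an/L$, $0\le a<L$, and vanish elsewhere. These combs form an orthonormal basis. The DFT of $b_{r,j}$ is supported on the $n/L$ frequencies congruent to $r$ modulo $L$.

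Consider a random scheme with gain $\kappa$, and put $\rho=1/(8\kappa)$. Let $x$ be drawn from a finite set of vectors with $\err(x)=0$. By averaging, some realization of the scheme succeeds at $(x,\rho)$ with probability at least $1/2$ over $x$. Fix this realization. If two successful signals have their samples in one ball of radius $\rho$, then both are within $1/8$ of the output for the center of that ball. They are therefore within $1/4$ of each other. We also use that a ball of radius $R$ in $\C^m$ can be covered by $(1+2R/\rho)^{2m}$ balls of radius $\rho$.

First take $L$ within a factor of two of $\sqrt n$. The combs with $r<\lfloor qL\rfloor$ and $j<\lfloor pn/L\rfloor$ span a space of dimension $d=A-o(n)$ on which $\err=0$. Let the real and imaginary parts of the coefficients of $x$ be uniform in $\{1,\dots,H\}$. These $H^{2d}$ signals are at distance at least one from each other, and $\norm{\Phi x}\le2nH$. Thus
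\[
H^{2d}/2\le(1+32\kappa nH)^{2m}.
\]
Letting $H\to\infty$ gives $m\ge d$, which is the first bound in \eqref{eq:lower}.

For the second bound we may assume $p\le q$, since otherwise we use the vectors $U^*b_{r,j}$. We may also assume $p\le1/8$, since otherwise $\Lambda\le C$ and the first bound suffices. Take $1/q\le L<2/q$ and $k=\lfloor pn/L\rfloor\ge A/3$. Choose $r$, a set of $k$ indices $j$, and $k$ signs uniformly at random, and put
\[
x=k^{-1/2}\sum_j\pm b_{r,j}.
\]
Then $\err(x)=0$ and $\E\,xx^*=I/n$, so $\norm{\Phi x}\le2$ with probability at least $3/4$. Two such signals within $1/4$ of each other have the same $r$ and share at least $7k/8$ indices. A set of diameter $1/4$ therefore has probability at most $2^kp^{7k/8}\le p^{k/2}$. It follows that
\[
(1+32\kappa)^{2m}p^{k/2}\ge1/4 .
\]
Since $\Lambda\le3\log(1/p)$, we obtain $m\ge cA\Lambda/\log\kappa$. This completes the proof of Theorem~\ref{thm:main}.

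\subsection{Analog Signals}

Let $n=\beta\Omega\ge n_0(p,q,\eta)$ be an odd integer. Divide the time interval $[-\beta/2,\beta/2]$ into $n$ cells of length $1/\Omega$, and the band $[-\Omega/2,\Omega/2]$ into $n$ cells of length $1/\beta$.

\begin{corollary}\label{cor:analog}
Let $f\in L_2(\R)$ be supported on $[-\beta/2,\beta/2]$. Suppose that
\[
\norm{f\mathbf 1_{T^c}}_2+\norm{\widehat f\,\mathbf 1_{F^c}}_2\le pq\rho
\]
for unknown unions $T$ and $F$ of at most $pn$ time cells and $qn$ frequency cells. Then $f$ can be recovered to within $4\kappa\rho$ from $m$ modulate-and-integrate samples with noise of norm at most $\rho$. The waveforms have total energy at most $n$. The number $m$ is bounded by \eqref{eq:each} for a guarantee that holds for each $f$ with probability $1-e^{-A}$, and by \eqref{eq:all} for one that holds for all $f$.
\end{corollary}

\begin{proof}
Write $\sinc u=\sin(\pi u)/(\pi u)$. For $g\in L_2(\R)$ and $a\in\ell_2(\Z)$ define
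\[
(Pg)_j=\sqrt\Omega\int_{(j-1/2)/\Omega}^{(j+1/2)/\Omega}g,\qquad
(Ga)_j=\sum_{j'\equiv j\ ({\rm mod}\ n)}a_{j'}\sinc(j'/n),
\]
and let $\widehat a(\omega)=\Omega^{-1/2}\sum_ja_je^{-2\pi ij\omega/\Omega}$ on the band. The $l$th DFT coefficient of $Ga$ equals $\sqrt\beta$ times the integral of $\widehat a$ over the $l$th frequency cell. Thus $P$ and $G$ are contractions. If $g$ is bandlimited to $[-\Omega/2,\Omega/2]$, then $\widehat{Pg}(\omega)=\widehat g(\omega)\sinc(\omega/\Omega)$.

It follows that $GP$ maps functions supported on $T$ to vectors with at most $t$ nonzero entries, and functions with spectrum in $F$ to vectors with at most $s$ nonzero DFT coefficients. Hence $x=GPf$ has $\err(x)\le pq\rho$. Since $f$ is time limited, $x_j=\sinc(j/n)(Pf)_j$ for $\abs j<n/2$. The entries of $\Phi x$ are therefore integrals of $f$ against piecewise constant waveforms of total energy at most $n$.

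Theorem~\ref{thm:main} provides $\tilde x$ with $\norm{\tilde x-x}\le\kappa\rho$. Divide its entries by $\sinc(j/n)$, pass to the Fourier series, and divide by $\sinc(\omega/\Omega)$. Let $\tilde f$ be the bandlimited function with this spectrum. Each division has norm at most $\pi/2$. The first takes $x$ to $Pf$, and the second inverts $P$ on bandlimited functions. Consequently
\[
\norm{f-\tilde f}_2\le(\pi^2/4)\kappa\rho+(1+\pi/2)pq\rho\le4\kappa\rho .\qedhere
\]
\end{proof}

For $N$ pulses of width $W$ and $S$ bands of width $\Omega_W$, we can take $pn=N(W\Omega+2)$ and $qn=S(\Omega_W\beta+2)$, provided these numbers are at most $n$. Then
\[
A=NS\Big(W+\frac2\Omega\Big)\Big(\Omega_W+\frac2\beta\Big).
\]
The window bandwidth $B\gtrsim1/W$ of \cite{ME12} is replaced by $2/\beta$, and no lower bound on $W\Omega_W$ is needed.

\section{Related Work}\label{sec:related}

\subsection{Blind Sampling and Simultaneous Sparsity}

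For one sparse domain, the minimal rate is due to Landau \cite{La67} when the support is known, and to Mishali and Eldar \cite{ME09} when it is not. Connections between measurement rates and fractal dimensions are developed in \cite{WV10} and \cite{LF17}. Our passage from covering numbers to samples is of this standard kind, and the packing argument for \eqref{eq:lower} follows the usual lower bounds of CS \cite{DIPW10}. The bound on $\dim V$ is the Hilbert--Schmidt argument of Donoho and Stark \cite{DS89}.

Besides \cite{ME12}, the closest work is that of Oymak and Hassibi \cite{OH12}. For periodic supports of comparable sizes, they recover $x$ from $O(\max(s,t)\log\log n)$ Gaussian samples by minimizing a sum of two $\ell_1$ norms. They remark that this is disappointing for so small a signal class. Oymak, Jalali, Fazel, Eldar and Hassibi \cite{OJFEH15} show that such combinations of norms essentially exploit only one of the structures. Theorem~\ref{thm:main} identifies the rate against which these methods should be measured. Covering numbers under a single $\ell_1$ constraint in frequency are studied in \cite{IHKV26}.

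\subsection{Sources of the Method}

Random sparsification is Maurey's empirical method \cite{Pi81}. Used directly, it leads to the product $pq$, but with two logarithms at every scale. Lemma~\ref{lem:profile} is an instance of multicalibration \cite{HKRR18}, a refinement of the regularity lemma of \cite{TTV09}.

Repeated truncation of peaks is used by Lyubarskii and Vershynin \cite{LV10} to compute Kashin representations. Their analysis assumes a uniform uncertainty principle, which fails here because of the combs. A single transfer of Gaussian peaks to the other domain appears in the dual certificate of \cite{OH12}. Nonlinearities with no linear component, and their analysis by diagrams, are familiar from message passing with structured matrices \cite{DLS23}, \cite{GJKP26}.

To our knowledge, the new ingredients are Lemma~\ref{lem:kashin}, the splitting of $U$ by comparison of the two profiles, and the summation of the support costs over scales.

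\section{Conclusions}

We determined the trade-off between rate and noise gain for blind sampling of signals with arbitrary sparse supports in time and frequency. With a random sampler, any rate above the area $pq$ suffices at a gain polynomial in $1/(pq)$. Bounded gain costs exactly one logarithmic factor in the rate.

Several questions remain. We do not know an efficient decoder at these rates, or the right law when $p$ and $q$ decay polynomially in $n$. We have not shown that the constant $4$ in \eqref{eq:all}, or the tolerance $pq\rho$ for the model error, is optimal. Finally, the logarithmic lower bound uses exact combs, and we have proved it only for the discrete problem.

\appendix[Proof of Lemma~\ref{lem:kashin}]

Define the Hermite polynomials by $e^{uz-u^2\sigma^2/2}=\sum_du^dH_d(z;\sigma^2)/d!$. We first show that Hermite polynomials of high degree, followed by a change of domain, preserve near Gaussianity.

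\begin{lemma}\label{lem:closure}
Let $Y$ be nearly Gaussian with exponent $\gamma$ and covariance $P$. Let
\[
W_j=\sum_{d=d_0}^{d_1}c_dH_d(Y_j;P_{jj}),
\]
with fixed coefficients and $d_0\ge4/\gamma$. Then $\max_j\abs{\E W_j}=o(1)$, and
\begin{equation}\label{eq:cov}
\Cov(W_j,W_l)=\sum_dc_d^2\,d!\,P_{jl}^d+E_{jl},\qquad\max_j\sum_l\abs{E_{jl}}=o(1).
\end{equation}
Moreover, $U(W-\E W)$ and $U^T(W-\E W)$ are nearly Gaussian with exponent $\gamma/4$.
\end{lemma}

\begin{proof}
We use the diagram expansion of moments in terms of cumulants \cite{LS59}. Represent each factor $H_d(Y_j;P_{jj})$ of a product by a vertex with $d$ legs, all labelled $j$. The generating function of the expected products is
\[
\E\exp\Big(\sum_vu_vY_{j_v}\Big)\cdot\exp\Big(-\sum_vu_v^2P_{j_vj_v}/2\Big).
\]
Hence the expectation of a product is a sum over the partitions of the legs that have no singleton and no pair within one vertex. Each block contributes the joint cumulant of its legs. The joint cumulant of the factors is the same sum, restricted to partitions that connect all the vertices. The number of partitions does not depend on $n$.

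A block of size at least three contributes $O(n^{-\gamma})$ per leg. Also, $\sum_lP_{jl}^2=O(1)$ for every $j$. With one vertex, all blocks have size at least three, so $\E W_j=O(n^{-4})$.

With two vertices, the partitions into pairs give the main term of \eqref{eq:cov}. Any other partition has a block of size at least three. If it also has two or more pairs, it contributes $O(n^{-3\gamma})P_{jl}^2$. Otherwise at least $2d_0-2$ legs lie in large blocks, and it contributes $O(n^{-2})$. This proves \eqref{eq:cov}. The absolute row sums of $\Cov W$ are therefore bounded, and so is its operator norm.

For $r\ge3$, a cumulant of order $r$ of $UW$ or of $U^TW$ is at most
\begin{equation}\label{eq:cumsum}
(2/n)^{r/2}\sum_{j_1,\dots,j_r}\abs{\cum(W_{j_1},\dots,W_{j_r})}
\end{equation}
in modulus. Fix the degrees and a connected partition. Call a pair \emph{strong} if its covariance exceeds $n^{-\gamma}$ in modulus, and split the sum according to which pairs are strong. Call a leg \emph{weak} if it is not in a strong pair. Each weak leg contributes $O(n^{-\gamma/2})$. For the strong pairs we have
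\[
\sum_l\abs{P_{jl}}\,\mathbf 1[\abs{P_{jl}}>n^{-\gamma}]=O(n^\gamma).
\]
The resulting bound factors over the components of the graph of strong pairs. We claim that a component with $v$ vertices, together with its weak legs, contributes $O(n^{v/2-\gamma v/4})$.
\begin{itemize}
\item If $v=1$, all legs are weak, and we get $O(n^{1-\gamma d_0/2})=O(n^{-1})$.
\item If $v=2$ and there is one strong pair, we get $O(n^{1+\gamma-\gamma(d_0-1)})=O(n^{-2})$.
\item If $v=2$ and there are at least two strong pairs, these sum to $O(n)$. There is also a weak leg, because the partition is connected and $r\ge3$. We get $O(n^{1-\gamma/2})$.
\item If $v\ge3$, summation along a spanning tree gives $O(n^{1+\gamma(v-1)})$. The exponent is at most $v/3+\gamma v\le v/2-\gamma v/4$, since $\gamma\le1/12$.
\end{itemize}
Multiplying over the components shows that \eqref{eq:cumsum} is $O(n^{-\gamma r/4})$.
\end{proof}

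We next construct a bounded function whose low order Hermite coefficients agree with those of $z$. For an integer $\ell\ge24$, let
\[
w_r=\prod_{r'\ne r}\frac{r'^2}{r'^2-r^2}=\frac{2(-1)^{r+1}(\ell!)^2}{(\ell-r)!\,(\ell+r)!},\qquad1\le r\le\ell ,
\]
be the weights for Lagrange interpolation at $0$ from the nodes $1^2,\dots,\ell^2$. Then $\abs{w_r}\le2$, $\sum w_r=1$, and $\sum w_rr^{2i}=0$ for $1\le i<\ell$. For $0\le\sigma\le1$ and $u_r=r/\ell$, put
\[
\varphi_\sigma(z)=\sum_{r=1}^\ell w_r\,e^{u_r^2\sigma^2/2}\,\frac{\sin(u_rz)}{u_r}.
\]
Then $\abs{\varphi_\sigma}\le4\ell^2$. The generating function at $u=iu_r$ gives
\begin{equation}\label{eq:split}
z=\varphi_\sigma(z)+\sum_{d>2\ell}c_dH_d(z;\sigma^2),\qquad\abs{c_d}\le\frac{2\ell}{d!},
\end{equation}
with $c_d$ independent of $\sigma$. In particular $\sum c_d^2\,d!\le\vartheta^2$, where $\vartheta=2^{-\ell}$.

\begin{proof}[Proof of Lemma~\ref{lem:kashin}]
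We describe one step of an iteration. Let $X$ be nearly Gaussian with exponent $\gamma$ and satisfy \eqref{eq:state}, and let $\ell\ge2/\gamma$. Put $Y=X/\tau$, $P=R/\tau^2$ and $\sigma_j^2=P_{jj}\le1$. Truncating \eqref{eq:split} at a degree $d_1$, write
\[
Y_j=\varphi_{\sigma_j}(Y_j)+W_j+\xi_j ,
\]
where $W_j$ is the truncated series and $\xi_j$ is the remainder.

The remainder is a continuous function of $(Y_j,\sigma_j)$ of polynomial growth. Along any sequence of coordinates for which $\sigma_j$ converges, the moments of $Y_j$ converge to those of a Gaussian variable. Hence
\[
\limsup_{n\to\infty}\max_j\E\xi_j^2\le\sum_{d>d_1}c_d^2\,d! .
\]
Fix $d_1$ so large that the right side is less than $a$. Let $X'$ be the vector $\tau(W-\E W)$, moved to the other domain. By \eqref{eq:star} and Lemma~\ref{lem:closure},
\begin{equation}\label{eq:rec}
\E\norm X_*\le(4\ell^2+1)\lambda+\E\norm{X'}_*+o(1),
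\end{equation}
and $X'$ is nearly Gaussian with exponent $\gamma/4$.

We claim that $X'$ satisfies \eqref{eq:state} with $a$ and $a'$ interchanged, $\lambda'=2\vartheta\lambda$ and $\tau'=\lambda'/\sqrt{a'}$. Let $R'$ be its covariance. By \eqref{eq:cov}, $\abs{\Cov(W_j,W_l)}\le\vartheta^2P_{jl}^4+\abs{E_{jl}}$. The entries of $U$ have modulus at most $\sqrt{2/n}$, so for large $n$,
\[
R'_{ii}\le\frac{2\tau^2}n\Big(\vartheta^2\sum_{j,l}P_{jl}^4+o(n)\Big)\le\frac{2\vartheta^2\lambda^2}{a'}+o(1)\le\tau'^2 .
\]
The Frobenius norm is invariant under orthogonal conjugation, and $\norm E_{\rm F}^2=o(n)$. Therefore
\[
\sum_{i,l}\Big(\frac{R'_{il}}{\tau'^2}\Big)^4\le\frac{\norm{R'}_{\rm F}^2}{\tau'^4}\le\frac{\tau^4}{\tau'^4}\,\vartheta^4\sum_{j,l}P_{jl}^8+o(n)\le\frac{a'}{16a}\,n+o(n).
\]
This proves the claim.

Now iterate, with $\gamma_i=4^{-i}/12$, $\ell_i=24\cdot4^i$, $\lambda_0=\lambda$ and $\lambda_{i+1}=2^{1-\ell_i}\lambda_i$. Stop as soon as $\lambda_i\le\lambda\sqrt{\min(p,q)}$. The number of steps does not depend on $n$. The coordinates of the last vector have variance at most $\lambda^2$, so by \eqref{eq:star} its expected norm $\norm\cdot_*$ is at most $\lambda$. Summing \eqref{eq:rec} gives
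\[
\limsup_{n\to\infty}\E\norm X_*\le\lambda+\sum_{i\ge0}(4\ell_i^2+1)\lambda_i\le C\lambda ,
\]
where $C$ is independent of $p$ and $q$.
\end{proof}

\end{document}
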